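# One Sample at a Time: A Short Proof of the Rank Law for Low-Rank Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adapters train a product $AB$ of inner dimension $r$ in place of a full weight matrix. The main theorem of the AccLoRT paper asserts that, after $t$ steps of stochastic gradient descent with batch size $d$, the two factors almost surely have ranks $\min(dt,r)$ and $r$. As printed, this statement is false: its proof relies on a non-degeneracy of the layer inputs and output gradients that its hypotheses do not imply. With that assumption made explicit, we prove the theorem for every network, batch size and learning rate from one elementary identity for row spaces. A second short argument treats a fixed finite dataset. It shows that the original hypothesis of distinct samples does suffice in an analytic multilayer perceptron with generic weights and learning rate. We also give short proofs that finitely many accumulations reach full rank and recover the least-squares solution.

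## 1 Introduction

Gradients and optimizer states take up much of the memory used to train large language models. Low-Rank Adaptation (LoRA) (Hu et al., 2021) reduces this cost by freezing a weight $W$ and training a correction $AB$. One correction has small rank, so methods intended for pretraining merge it into $W$ from time to time and start a new one.

The paper introducing one such method, which we cite as [AccLoRT], bases its analysis on a rank law for the factors (its Theorem 3.3). The zero-initialized factor gains one dimension per sample until it is full, and the random factor never loses a dimension. The proof combines a rank inequality for matrix sums, measure-theoretic lemmas, a recursive factorization of $B_t$, and the dimensions of four intersections of subspaces. This raises a question: *what does the rank law depend on, and how directly can it be proved?*

In this paper, we split each batch into its samples and follow row spaces instead of ranks. Each sample then adds one vector to the row space of $A$ and removes nothing from that of $B^\top$. The printed statement has counterexamples, so it cannot be proved literally. We prove its whole conclusion under the assumption that the original proof uses tacitly. Our contributions are as follows.

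- We prove the rank law for every network, batch size and learning rate, provided that inputs and output gradients avoid subspaces determined by the past (Theorem 3.5). The complete proof is Appendix A.
- For a fixed finite dataset, where that assumption is unavailable, we give a separate short proof by analytic continuation from learning rate zero (Theorem 3.6). For multilayer perceptrons we derive its hypothesis from the absence of duplicates (Proposition 3.7).
- We give short proofs of the two accumulation results, in corrected form (Proposition 4.1 and Theorem 4.2).

## 2 Related Works

**Low-rank adapters and their dynamics** Periodic merging of adapters is used in ReLoRA (Lialin et al., 2024). Hao et al. (2024) show that LoRA with a small learning rate acts approximately as a random projection of the summed gradients. Their approximation is the starting point of Theorem 3.6. More recent work studies LoRA under gradient flow (Rushka & Klabjan, 2026) and the effective rank of its updates (Liu et al., 2026). The only earlier proof of the exact rank law that we know of is the one in [AccLoRT]. From it we keep the idea of treating a sample as a rank-one update in general position.

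**Rank additivity and genericity** Our row-space identity is classical: it is a rank-one form of the additivity studied by Marsaglia (1964). Bolte & Pauwels (2020) model backpropagation as differentiation with all branches frozen, and we use that model for nonsmooth networks. Crăciun & Ghoshdastidar (2025) show that preimages of null sets under gradient descent are null for almost every learning rate. This does not give the rank law, because LoRA starts on the null set $A_0=0$. The proof of Proposition 3.7 follows the generic-rank method of Nguyen & Hein (2017) and Madden & Thrampoulidis (2023), and uses a differentiation argument from Leshno et al. (1993).

**Reduced rank regression** The optimal low-rank regression is known from Eckart & Young (1936) and Izenman (1975). Vandchali et al. (2025) study its sequential computation by deflation. Theorem 4.2 is a direct consequence of the classical results, and we include the short argument in full.

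## 3 Theoretical Background

### 3.1 Background & notation

A LoRA layer computes $y=(W+AB)x$. Here $W\in\mathbb R^{n\times m}$ is frozen, $A\in\mathbb R^{n\times r}$, $B\in\mathbb R^{r\times m}$, and $1\le r<\min(n,m)$. Throughout Section 3, $A_0=0$ and $B_0$ has a density, so $\operatorname{rank}B_0=r$ almost surely.

Number the samples in order of use, so that step $t\ge0$ uses samples $dt+1,\dots,dt+d$. In a sequence model, each token passing through the layer counts as a sample. Let $x_k\in\mathbb R^m$ be the layer input of sample $k$. Let $g_k\in\mathbb R^n$ be the gradient of the batch loss with respect to the corresponding layer output. Whatever the surrounding network, stochastic gradient descent (SGD) with learning rates $\eta_t>0$ reads

$$
A_{t+1}=A_t-\eta_tG_tB_t^\top,\qquad
B_{t+1}=B_t-\eta_tA_t^\top G_t,\qquad
G_t=\sum_{k=dt+1}^{dt+d}g_kx_k^\top. \tag{1}
$$

The **rank law** is the statement

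$$
\operatorname{rank}A_t=\min(dt,r),\qquad \operatorname{rank}B_t=r\qquad\text{for all }t\ge0. \tag{2}
$$

The supplementary results use one standard fact. A real-analytic function on $\mathbb R^q$ that is not identically zero has a Lebesgue-null zero set (Mityagin, 2020), and this set is countable if $q=1$. Applying this to a minor gives the following.

**Fact 3.1.** *If an analytic matrix-valued function on $\mathbb R^q$ has rank at least $\rho$ at one point, then it has rank at least $\rho$ outside a null set. If $q=1$, the exceptional set is countable.*

### 3.2 Counterexamples to the printed statement

Theorem 3.3 of [AccLoRT] claims that (2) holds almost surely for any network and any dataset without duplicates. Each of the two equalities can fail.

**Example 3.2** (Rank of $A$). Take $n=m=3$ and $d=r=2$, and let the network output be $c^\top y$. Every $g_k$ in the first batch is a multiple of $c$. Hence $\operatorname{rank}A_1\le1<2$, for every dataset, loss, initialization and learning rate.

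**Example 3.3** (Rank of $B$). Take $n=m=d=2$, $r=1$ and a constant learning rate $\eta$. Let a sample $(x,z)$ contribute the loss $z^\top y$. Use the four distinct samples
$$(e_1,e_1),\quad (e_2,e_2),\quad (2e_1,-2e_1),\quad (2e_2,-2e_2).$$
Then $G_0=I$ and $G_1=-4I$, so $B_2=(1-4\eta^2)B_0$. At $\eta=1/2$ this is zero for every $B_0$.

### 3.3 Rank of LoRA under stochastic gradient descent

The proof in Appendix H of [AccLoRT] takes the current input and output gradient to miss, with probability one, proper subspaces produced by earlier steps. Distinctness of the samples does not imply this, so we state it as a hypothesis. Let $(\mathcal F_k)_{k\ge0}$ be increasing $\sigma$-fields describing the past, with $B_0$ measurable for $\mathcal F_0$ and $(x_k,g_k)$ measurable for $\mathcal F_k$.

**Definition 3.4.** Training is **non-degenerate** if, for each $k$, almost surely the conditional laws of $x_k$ and of $g_k$ given $\mathcal F_{k-1}$ assign mass zero to every proper linear subspace.

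No density is required, and $g_k$ may depend on $x_k$ in any way. For an example, take a first layer with loss $\frac12\|F(y)-z\|^2$, where $F$ has an injective Jacobian everywhere. Draw the samples $(x_k,z_k)$ from a joint density, independently of each other and of $B_0$. Given the past and $x_k$, the vector $g_k=DF(y_k)^\top(F(y_k)-z_k)$ is a surjective affine image of $z_k$. Thus $(x_k,g_k)$ even has a conditional density.

**Theorem 3.5** (Rank law). *For any neural network, any batch size $d$ and any positive learning rates, non-degenerate training satisfies (2) with probability one.*

The proof is in Appendix A. It rests on the identity

$$
u\notin\operatorname{col}(M)\quad\Longrightarrow\quad
\operatorname{row}(M+uv^\top)=\operatorname{row}(M)+\mathbb Rv. \tag{3}
$$

**Comparison with the original proof** Identity (3) places no condition on $v$. We therefore need no information about $A_t^\top g_k$, which the original proof controls through a factorization $B_t=B_0C_t$ and a separate kernel argument. We also need neither Marsaglia's inequality nor the lemmas on product measures.

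Batches require no extra argument either. The original proof is written for $d=1$, and its extension is sketched by replacing one input with $d$ inputs. Its requirement that their span meet $\operatorname{row}(B_t)$ trivially fails for inputs in general position once $d>m-r$. Adding the samples one at a time avoids this restriction.

### 3.4 Rank of LoRA on a fixed finite dataset

Definition 3.4 cannot hold when $B_0$ is the only source of randomness. This case has its own short proof.

Let $\theta$ collect the other trainable parameters, if any, with a fixed initial value $\theta_0$. We call the training problem **piecewise analytic** if there is a countable family of functions $L(M,\theta)$, each analytic on the whole parameter space, such that every step differentiates one member $L_t$ of the family. That is,

$$
G_t=\nabla_ML_t(W+A_tB_t,\theta_t),\qquad
\theta_{t+1}=\theta_t-\eta_t\nabla_\theta L_t(W+A_tB_t,\theta_t).
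$$

The choice of $L_t$ may depend on the run in any way. For a finite dataset, take one member for each batch and each outcome of the network's branch decisions. This covers ReLU, max-pooling, dropout, GELU, SiLU, softmax attention and normalization with a positive stabilizer, under squared or cross-entropy loss. Define

$$
S_t=\sum_{s<t}\nabla_ML_s(W,\theta_0).
$$

For a network without branches, such as Llama, $S_t$ is simply the gradient of the first $t$ batches at the initial weights.

**Theorem 3.6.** *For a piecewise analytic training problem and all but countably many constant learning rates $\eta>0$, with probability one and for all $t$,*

$$
\operatorname{rank}B_t=r,\qquad
\min(\operatorname{rank}S_t,r)\le\operatorname{rank}A_t\le\min(dt,r).
$$

*In particular, (2) holds whenever $\operatorname{rank}S_t\ge\min(dt,r)$ for all $t$.*

The proof is in Appendix B. The assertion about $B_t$ needs no assumption on the data. Example 3.3 shows that some learning rates must be excluded. The condition on $S_t$ is necessary at $t=1$, since $A_1=-\eta S_1B_0^\top$.

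The absence of duplicates implies this condition when the layer sits between two nonlinearities. Suppose that a data point with input $h_i$ contributes its loss through

$$
x_i=\phi(Vh_i+b),\qquad y_i=(W+AB)x_i,\qquad \ell_i\big(U\phi(y_i+c)+u\big). \tag{4}
$$

The activation $\phi$ acts entrywise, is analytic on $\mathbb R$, and is not a polynomial. Each $\ell_i$ is a nonconstant analytic function on the whole output space and may include further frozen layers. The parameters $\theta=(V,b,c,U,u)$ may be trained or frozen.

**Proposition 3.7.** *In the network (4), suppose that the inputs $h_i$ are pairwise distinct and are visited in a fixed order whose first $r$ entries are distinct. Then, for almost every $(W,\theta_0)$, we have $\operatorname{rank}S_t\ge\min(dt,r)$ for all $t$. For these weights, (2) holds with probability one for all but countably many constant learning rates.*

The proof is in Appendix C.

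## 4 Accumulated Low-Rank Training

### 4.1 Accumulation of trained adapters

AccLoRT trains in cycles of $T$ steps. The first cycle starts with $W_{\rm acc}=0$ and two random factors. At the end of each cycle, $AB$ is added to $W_{\rm acc}$, $A$ is reset to zero, and $B$ is redrawn.

Suppose that the drawn factors have densities and each cycle is non-degenerate. Theorem 3.5 then gives $\operatorname{rank}B_t=r$ and $\operatorname{rank}A_t=\min(d\,(t\bmod T),r)$ for $t\ge T$. In the first cycle both factors keep rank $r$, by equation (5) of Appendix A.

For $W_{\rm acc}$, [AccLoRT] appeals to a result on independent random factors. The next statement applies to the trained factors, which are not independent.

**Proposition 4.1.** *Let $dT\ge r$. Suppose that the drawn factors and the pairs $(x_k,g_k)$ of the first $p$ cycles have a joint density. Then, with probability one, $\operatorname{rank}W_{\rm acc}=\min(n,m,pr)$ after $p$ accumulations.*

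The example following Definition 3.4 satisfies this hypothesis when the factors are drawn independently from densities. The proof is in Appendix D.

### 4.2 Accumulated linear regression

Let $XX^\top$ be invertible, and put $W_{\rm OLS}=YX^\top(XX^\top)^{-1}$ and $Z=W_{\rm OLS}X$. Write $ZZ^\top=\sum_{i=1}^n\sigma_i^2u_iu_i^\top$, with orthonormal $u_i$ and $\sigma_1\ge\dots\ge\sigma_n\ge0$. Let $\Pi_k=\sum_{i\le\min(k,n)}u_iu_i^\top$.

Starting from $W_0=0$, let $W_{N+1}$ minimize $\|Y-MX\|_F$ over all $M=W_N+AB$. As in [AccLoRT], these minimizers are assumed unique.

**Theorem 4.2.** *For every $N\ge0$,*

$$
W_N=\Pi_{Nr}W_{\rm OLS},\qquad
\|Y-W_NX\|_F^2=\|Y-Z\|_F^2+\sum_{i>Nr}\sigma_i^2.
$$

*In particular, $W_N=W_{\rm OLS}$ once $Nr\ge\min(n,m)$.*

This is Theorem 5.1 of [AccLoRT], stated as an equality of squared Frobenius norms. The printed inequality leaves the norms unsquared. For $X=I_2$, $Y=\operatorname{diag}(1,\frac12)$ and $r=1$, its first instance would read $\frac12\le\frac14$. The proof of Theorem 4.2 is in Appendix D.

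## 5 Conclusion

Once its non-degeneracy assumption is stated, the rank law follows from applying (3) to one sample at a time. On a fixed dataset, it follows from the behavior of SGD at learning rate zero, given a rank condition on the initial gradients. Examples 3.2 and 3.3 show that the printed hypotheses alone are insufficient. Our results on training concern exact rank under SGD. They do not bound the smallest singular values and do not cover Adam.

## References

- [AccLoRT] *AccLoRT: Pretraining and tuning of Large Language Models from accumulation of low-rank weights.* Manuscript.
- J. Bolte and E. Pauwels. A mathematical model for automatic differentiation in machine learning. NeurIPS, 2020. arXiv:2006.02080.
- A. Crăciun and D. Ghoshdastidar. Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. arXiv:2510.24466, 2025.
- C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika* 1, 1936.
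- Y. Hao, Y. Cao and L. Mou. Flora: Low-rank adapters are secretly gradient compressors. ICML, 2024. arXiv:2402.03293.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.
- A. J. Izenman. Reduced-rank regression for the multivariate linear model. *Journal of Multivariate Analysis* 5, 1975.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- V. Lialin, S. Muckatira, N. Shivagunde and A. Rumshisky. ReLoRA: High-rank training through low-rank updates. ICLR, 2024.
- C. Liu, Z. Wang, Y. Dong and Q. Lei. Spectral and subspace dynamics of LoRA in supervised fine-tuning and reinforcement learning. arXiv:2611.08414, 2026.
- L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.
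- G. Marsaglia. Bounds for the rank of the sum of two matrices. Boeing Scientific Research Laboratories, 1964.
- B. Mityagin. The zero set of a real analytic function. *Mathematical Notes* 107, 2020.
- Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. ICML, 2017. arXiv:1704.08045.
- M. Rushka and D. Klabjan. Rank-accuracy trade-off for LoRA: A gradient-flow analysis. arXiv:2602.10212, 2026.
- M. Alizadeh Vandchali, F. Liao and A. Kyrillidis. One rank at a time: Cascading error dynamics in sequential learning. arXiv:2505.22602, 2025.

## A Proof of Theorem 3.5

**Theorem 3.5** (restated). *Under non-degenerate training, with probability one, $\operatorname{rank}A_t=\min(dt,r)$ and $\operatorname{rank}B_t=r$ for all $t$.*

*Proof.* If $u\notin\operatorname{col}(M)$, then $Mz+u(v^\top z)=0$ holds exactly when $Mz=0$ and $v^\top z=0$. Taking orthogonal complements gives (3).

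**One sample at a time** Put $P_0=A_0$ and $Q_0=B_0^\top$. For a sample $k$ belonging to step $t$, put

$$
P_k=P_{k-1}-\eta_t\,g_k(B_tx_k)^\top,\qquad
Q_k=Q_{k-1}-\eta_t\,x_k(A_t^\top g_k)^\top.
$$

By (1), $P_{dt}=A_t$ and $Q_{dt}=B_t^\top$. The matrices $P_{k-1}$, $Q_{k-1}$ and $B_t$ are $\mathcal F_{k-1}$-measurable. The first two have $r<\min(n,m)$ columns, so their column spaces are proper subspaces. By non-degeneracy, almost surely $g_k\notin\operatorname{col}(P_{k-1})$ and $x_k\notin\operatorname{col}(Q_{k-1})$ for all $k$. Hence (3) gives

$$
\operatorname{row}(Q_k)\supseteq\operatorname{row}(Q_{k-1}),\qquad
\operatorname{row}(P_k)=\operatorname{row}(P_{k-1})+\mathbb R\,B_tx_k. \tag{5}
$$

**Rank of $B_t$** Since $\operatorname{rank}Q_0=r$, the first relation shows that every $B_t$ has rank $r$.

**Rank of $A_t$** Suppose that $\operatorname{row}(P_{k-1})\ne\mathbb R^r$. Since $B_t$ is surjective, $\{x:B_tx\in\operatorname{row}(P_{k-1})\}$ is a proper subspace determined by $\mathcal F_{k-1}$, and $x_k$ almost surely misses it. By the second relation, the rank of $P_k$ therefore rises by one with each sample until it equals $r$, and then stays there. As $P_0=0$, we get $\operatorname{rank}P_k=\min(k,r)$. Take $k=dt$. $\square$

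## B Proof of Theorem 3.6

*Proof.* By (1), $A_t=-\eta C_t$, where $C_t=\sum_{s<t}G_sB_s^\top$. This matrix has $r$ columns and is a sum of $dt$ outer products, which gives the upper bound.

**A fixed sequence of losses** Fix $t$ and members $L_0,\dots,L_{t-1}$ of the family. Run SGD with these losses, whether or not the network would select them. Then $B_t$ and $C_t$ are analytic functions of $(\eta,B_0)\in\mathbb R\times\mathbb R^{r\times m}$. At $\eta=0$ no parameter moves, so

$$
B_t=B_0,\qquad C_t=S_tB_0^\top.
$$

The matrix $S_t$ does not depend on $B_0$. Let the rows of $B^*$ be $r$ leading right singular vectors of $S_t$. At the point $(0,B^*)$ we have

$$
\operatorname{rank}B_t\ge r,\qquad \operatorname{rank}C_t\ge\min(\operatorname{rank}S_t,r). \tag{6}
$$

By Fact 3.1 in the variable $\eta$, (6) holds at $(\eta,B^*)$ for all but countably many $\eta$. For each such $\eta$, Fact 3.1 in the variable $B_0$ gives (6) for almost every $B_0$.

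**All sequences at once** There are countably many finite sequences of losses. Discard the exceptional learning rates of all of them. For any remaining $\eta>0$, discard the union of their null sets of initializations. For each remaining $B_0$, (6) holds for every sequence, and in particular for those the run selects. Since $\operatorname{rank}A_t=\operatorname{rank}C_t$ and $B_0$ has a density, the theorem follows. $\square$

## C Proof of Proposition 3.7

**Lemma C.1.** *Let $\psi$ be analytic on $\mathbb R$ and not a polynomial, and let $p_1,\dots,p_K$ be distinct vectors. As $(w,a)$ varies, the vectors $(\psi(w^\top p_i+a))_{i\le K}$ span $\mathbb R^K$.*

*Proof.* Suppose that $\sum_i\alpha_i\psi(w^\top p_i+a)=0$ for all $(w,a)$. Fix $w$ such that the numbers $w^\top p_i$ are distinct. Replace $w$ by $sw$ and differentiate $j$ times at $s=0$ to get
$$\psi^{(j)}(a)\sum_i\alpha_i(w^\top p_i)^j=0.$$
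No derivative of $\psi$ vanishes identically, so the sum is zero for every $j\ge0$. The Vandermonde determinant gives $\alpha=0$. $\square$

*Proof of Proposition 3.7.* Fix $t\ge1$, and number the data points visited in the first $t$ steps as $1,\dots,K$. Then $K\ge\min(dt,r)$. Repeated visits only multiply $\ell_i$ by a positive constant, which we absorb into $\ell_i$. By Fact 3.1, it suffices to find one $(W,\theta_0)$ with $\operatorname{rank}S_t\ge\min(n,m,K)$.

By Lemma C.1, some $(V,b)$ gives $X=[x_1\cdots x_K]$ rank $\min(m,K)$. The lemma also shows that, for each $i\ne j$, some $(V,b)$ gives $x_i\ne x_j$. By Fact 3.1, we can fix $(V,b)$ with all these properties. Since no $\ell_i$ is constant, we can likewise fix $u,v$ such that $\beta_i=v^\top\nabla\ell_i(u)\ne0$ for all $i$.

Set $U=s\,v\mathbf 1^\top$. The chain rule gives

$$
\lim_{s\to0}\frac{S_t}{s}=H\operatorname{diag}(\beta)X^\top,\qquad H=\phi'(WX+c\mathbf 1^\top).
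$$

By Lemma C.1 for $\phi'$, the choice of $(W,c)$ lets us pick each of the $n$ rows of $H$ separately from a spanning set of $\mathbb R^K$. The matrix $\operatorname{diag}(\beta)X^\top$ has rank $\min(m,K)$. We can therefore pick the rows so that the limit has rank $\min(n,m,K)$. For small $s\neq0$, the rank of $S_t$ is at least this large.

Take the union of the null sets over $t$ and apply Theorem 3.6. $\square$

## D Proofs of the accumulation results

*Proof of Proposition 4.1.* The upper bound is immediate. By (1), $W_{\rm acc}$ is a polynomial in the drawn factors and the pairs $(x_k,g_k)$. By Fact 3.1, it suffices to find one value of these variables that attains the bound.

For $i\le\min(n,m)$, let $a_i\in\mathbb R^n$ and $b_i\in\mathbb R^m$ be the $i$-th standard basis vectors. For larger $i$, set both to zero. In cycle $j=0,\dots,p-1$, start $B$ with rows $b_i^\top$ for $jr<i\le jr+r$.

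In cycle $0$, start $A$ with columns $a_1,\dots,a_r$ and let all pairs be zero. This cycle contributes $\sum_{i\le r}a_ib_i^\top$.

In cycle $j\ge1$, let the first $r$ pairs $(x_k,g_k)$ be $(b_i,a_i)$ for $jr<i\le jr+r$, and let the others be zero. The columns of $A_t$ are combinations of gradients from earlier steps of the cycle, and these are orthogonal to the current ones. Thus $A_t^\top G_t=0$ and $B$ does not move. The cycle contributes the sum of its $r$ matrices $a_ib_i^\top$, each with a coefficient $-\eta_t\ne0$.

Hence $W_{\rm acc}$ is diagonal with $\min(n,m,pr)$ nonzero entries. $\square$

*Proof of Theorem 4.2.* Since $(Y-Z)X^\top=0$, every $M$ satisfies

$$
\|Y-MX\|_F^2=\|Y-Z\|_F^2+\|Z-MX\|_F^2.
$$

Suppose that $\operatorname{rank}M\le k$, and let $P$ be the orthogonal projector onto $\operatorname{col}(M)$. The numbers $\|Pu_i\|^2$ lie in $[0,1]$ and sum to at most $k$. As in the standard proof of the Eckart–Young theorem,

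$$
\|Z-MX\|_F^2\ge\|(I-P)Z\|_F^2=\sum_i\sigma_i^2\big(1-\|Pu_i\|^2\big)\ge\sum_{i>k}\sigma_i^2.
$$

Equality holds for $M=\Pi_kW_{\rm OLS}$.

Now assume that $W_N=\Pi_{Nr}W_{\rm OLS}$, which is true for $N=0$. Every candidate $W_N+AB$ has rank at most $(N+1)r$. The matrix $\Pi_{(N+1)r}W_{\rm OLS}$ is a candidate, because it differs from $W_N$ by a matrix of rank at most $r$. It is therefore a minimizer, and by uniqueness it equals $W_{N+1}$. This proves both formulas.

Finally, if $Nr\ge\min(n,m)\ge\operatorname{rank}Z$, then $W_NX=Z$. Since $X$ has full row rank, $W_N=W_{\rm OLS}$. $\square$
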